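# The critical dimension of tree-based model-assisted estimators under conditions on inclusion probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-assisted estimators based on regression trees and random forests are known to be design-consistent for any number of auxiliary variables, under an assumption that limits the dependence between the fitted partition and the sample. We determine how many variables can be used when that assumption is dropped. Suppose that the survey variable is bounded, that the first-order inclusion probabilities are bounded away from zero, and that those up to a fixed order $2r$ satisfy weak-dependence bounds. Suppose also that the minimum node size lies between $N^\gamma$ and $N^{1-\gamma}$, where $N$ is the population size and $\gamma>0$. For trees of depth at most $D$, the worst-case critical dimension is then of exact order $dN^{r/d}$, where $d=\min(D,\log_2N)$. Below this order, every splitting rule gives a consistent estimator. A constant factor above it, we construct populations and designs for which unpruned CART is inconsistent. Without a depth limit, the critical dimension is of order $\log N$ for every fixed $r$. For $r=1$, our design has the inclusion probabilities of simple random sampling up to order three, and it also makes random forests with sufficiently many split candidates inconsistent.

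*Key words: CART; Curse of dimensionality; Design consistency; Inclusion probabilities; Lower bound; Random forest.*

## 1 Introduction

Statistical agencies often estimate a population total by fitting a working model to the sample and correcting its predictions with design-weighted residuals. The appeal of this approach is that consistency should follow from the sampling design, whether or not the model is correct. The design usually enters the theory through bounds on its inclusion probabilities up to order two or four; e.g., see Breidt and Opsomer (2000).

Regression trees and random forests have been studied for survey data by Toth and Eltinge (2011), McConville and Toth (2019) and Dagdoug et al. (2023). Dagdoug, Goga and Haziza (2020), hereafter DGH, let the number $p$ of auxiliary variables diverge with the sample size $n$. They obtained the consistency of the generalized regression (GREG) estimator when $p^3/n\to0$. For trees and forests with at least $n_0$ units per terminal node, they obtained an error of order $n_0^{-1/2}$ with no restriction on $p$ (their Results 4.1 and 4.2). These two results rely on their Assumption (H6), which says that conditioning on the fitted partition changes the second-order inclusion probabilities by only $O(1/n)$. This assumption involves the design, the data and the algorithm jointly, and the dimension can act through it.

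Several recent examples show that some restriction is needed. An et al. (2026, Section A.2) noted that a prediction rule which memorizes the sample is inconsistent. Chen (2026) used block designs to show that first- and second-order inclusion probabilities do not determine the limiting law of the Horvitz–Thompson estimator. Popov (2026) gave counterexamples to uniform limit theorems, using strongly correlated sample indicators. To our knowledge, it is not known how many variables CART or a random forest can handle under conditions on inclusion probabilities alone.

The aim of this paper is to answer that question for CART, and in part for forests. We consider bounded survey variables, inclusion probabilities that are bounded below and controlled up to order $2r$, and node sizes $N^\gamma\le n_0\le N^{1-\gamma}$. For trees of depth at most $D$, we show that the worst-case critical dimension is, up to a constant factor,
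$$p_r^*=d\,N^{r/d},\qquad d=\min(D,\log_2N).\tag{1}$$
The depth may vary arbitrarily with $N$. The case $r=1$ corresponds to the design conditions of DGH. Some values of (1), up to constants, are as follows.

| Depth limit | $D=1$ | $D=3$ | $D=6$ | None |
|---|---|---|---|---|
| Conditions up to order two | $N$ | $N^{1/3}$ | $N^{1/6}$ | $\log N$ |
| Conditions up to order four | $N^2$ | $N^{2/3}$ | $N^{1/3}$ | $\log N$ |

Thus, without (H6), a tree of depth three already meets the $n^{1/3}$ barrier that appears in the GREG result of DGH. A tree stopped only by its node size can fail with logarithmically many binary variables. The lower bounds hold for the greedy algorithm itself, and most of the work lies in showing that greedy search finds the harmful partition.

The paper is organized as follows. Section 2 gives the setup. Section 3 establishes consistency below the critical dimension, and Section 4 gives the matching examples. Section 5 contains some final remarks. The proofs are in the Appendix.

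## 2 The setup

Let $U$ be a population of $N$ units with values $y_i$ and known vectors $\mathbf x_i\in\mathbb R^p$, and let $t_y=\sum_{i\in U}y_i$. A sample $S$ has membership indicators $I_i$, inclusion probabilities $\pi_i$ and expected size $n$. Put $\alpha_i=I_i/\pi_i-1$. A fitted function $\widehat f$ gives the model-assisted estimator
$$\widehat t=\sum_{i\in U}\widehat f(\mathbf x_i)+\sum_{i\in S}\frac{y_i-\widehat f(\mathbf x_i)}{\pi_i},\qquad\text{so that}\qquad \widehat t-t_y=\sum_{i\in U}\alpha_i\{y_i-\widehat f(\mathbf x_i)\}.\tag{2}$$

A *tree* is grown on a training set, which is either $S$ or a bootstrap sample of size $|S|$ from $S$. Its splits have the form $x_j<z$, and its depth is at most $D\in\{1,2,\dots,\infty\}$. Only *admissible* splits are used, meaning that each child has at least $n_0$ training observations, counted with multiplicity. The prediction in a terminal node, or leaf, is the mean of its training responses with weights $1/\pi_i$. It is zero if $S$ is empty.

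*CART* (Breiman et al., 1984) splits every node of depth less than $D$ that has an admissible split. As in DGH, it chooses a split with the largest decrease in the unweighted residual sum of squares. Ties may be broken in any way. We write $\widehat t_{\rm cart}$ for the estimator based on CART grown on $S$.

A *random forest* (Breiman, 2001) averages $B$ such trees, each grown on its own bootstrap sample. At each node, only $p_0$ candidate variables are examined, drawn afresh uniformly without replacement. We write $\widehat t_{\rm rf}$ for the resulting estimator. By (2), it is the average of the $B$ tree estimators.

We let $N\to\infty$ along a sequence. The population values, the design, and $p,p_0,D,n_0,B$ may all depend on $N$. Expectations are taken over the design and any randomization of the algorithm. For a fixed integer $r\ge1$ and fixed positive constants $C_0,c_0,C_1$, we use the following assumptions.

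**(A1)** $|y_i|\le C_0$ for all $i\in U$.

**(A2)** $\pi_i\ge c_0$ for all $i\in U$.

**(A3$_r$)** For $2\le k\le2r$ and all distinct units $i_1,\dots,i_k$,
$$\Big|\mathbb E\prod_{j=1}^k(I_{i_j}-\pi_{i_j})\Big|\le C_1N^{-k/2}.$$

Under (A2), $n$ and $N$ have the same order. Assumptions (A2) and (A3$_1$) together amount to Assumption (H3) of DGH. Assumption (A3$_2$) includes the familiar $O(N^{-2})$ bound on fourth-order moments. Poisson sampling satisfies (A3$_r$) for every $r$.

## 3 Consistency of tree-based estimators below the critical dimension

**Result 3.1.** *Assume (A1), (A2), (A3$_r$), and $n_0\ge N^\gamma$ for a fixed $\gamma\in(0,1)$.*

1. *If $p=o(p_r^*)$, then $N^{-1}\mathbb E|\widehat t-t_y|\to0$ for trees grown by any splitting rule, and for averages of such trees.*
2. *If $p_0=o(N^{r/D})$, then $N^{-1}\mathbb E|\widehat t_{\rm rf}-t_y|\to0$ for arbitrary $p$.*

The auxiliary variables may be continuous or discrete, and no assumption is made on their values. The proof decomposes each leaf into cells that do not depend on the sample. This decomposition is borrowed from range trees; see Chan (2019) for their analysis in logarithmic dimension.

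**Remark 3.1.** Under simple random sampling without replacement (SRSWOR), a standard counting argument gives much more; e.g., see Klusowski and Tian (2024). Trees with at most $T$ leaves induce at most $(4pN)^T$ partitions of $U$. Under (A1) and (A2), Hoeffding's inequality and a union bound over partitions and signs give
$$N^{-1}\mathbb E|\widehat t-t_y|=O\big(\{\log(pN)/n_0\}^{1/2}\big).$$
So $p$ may be exponentially large in a power of $N$. The next section shows that inclusion probabilities of a fixed order cannot account for this.

## 4 Inconsistency of tree-based estimators above the critical dimension

### 4.1 A design with the inclusion probabilities of simple random sampling

**Result 4.1.** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $N=2\cdot4^m$ be sufficiently large, let $D$ be arbitrary, and suppose that $1\le n_0\le N^{1-\gamma}$ and $p\ge Cp_1^*$. There exist a population with $\mathbf x_i\in\{-1,1\}^p$ and $|y_i|\le1.01$, and a design of fixed size $N/2$, such that:*

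1. *the inclusion probabilities of orders one, two and three equal those of SRSWOR;*
2. *$\mathbb E(\widehat t_{\rm cart})-t_y\le-N/25$;*
3. *$\mathbb E(\widehat t_{\rm rf})-t_y\le-N/25$ for every $B$, provided that $p_0=p$ or $p_0\ge Cp_1^*\log(2d)$.*

Since $|\widehat t-t_y|/N$ is bounded, these estimators also fail to converge in probability. The Horvitz–Thompson estimator has the same variance as under SRSWOR and is $\sqrt n$-consistent.

For fixed $D$ and $r=1$, Results 3.1 and 4.1 show that the critical number of split candidates in a forest is of order $N^{1/D}$. For $D=\infty$, a number of candidates of order $\log N\log\log N$ suffices for failure.

The idea is as follows. One stratum is sampled according to a random parity function, which is a product of at most $D$ auxiliary variables. Shallow trees can represent many orthogonal parities, a fact used for lower bounds by Blum et al. (1994). However, a greedy tree does not ordinarily find a parity. We therefore add a small fixed perturbation to $y$, built from the bent functions of Rothaus (1976). Within the sample, it reveals the factors of the parity one at a time, whichever parity was drawn. Recovery of a parity by successive prefixes goes back to Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). The role of such "staircase" signals in greedy learning was studied by Abbe et al. (2021) and, for CART, by Tan et al. (2024).

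### 4.2 Inclusion probabilities of higher order

One might hope that conditions of order four or higher would restore the dimension-free result. They improve only the exponent in (1).

**Result 4.2.** *Fix $r\ge1$ and $\gamma\in(0,1/2)$. There are a constant $C$ and a sequence of population sizes $N\to\infty$ with the following property. Let $D$ be arbitrary, and suppose that $N^\gamma\le n_0\le N^{1-\gamma}$ and $p\ge Cp_r^*$. There exist a population with $\mathbf x_i\in\{-1,1\}^p$ and $|y_i|\le2$, and a design with $\pi_i\in\{1/2,1\}$ and $n/N\to3/4$, such that:*

1. *the inclusion probabilities up to order $2r+1$ equal those of Poisson sampling;*
2. *$|\widehat t_{\rm cart}-t_y|\ge N/5$ for every sample that the design can select.*

This design satisfies (A3$_r$) with a left-hand side equal to zero. Results 3.1 and 4.2 therefore establish (1) for every $r$ and every sequence of depths. In particular, (H6) cannot be replaced by any condition on inclusion probabilities of a fixed order that Poisson sampling satisfies.

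## 5 Final remarks

We have determined the order of the critical dimension for the CART estimator when the design is known only through its inclusion probabilities. Our examples do not contradict the results of DGH, because they exploit the dependence between partition and sample that (H6) excludes. They show that the absence of $p$ from those results is due to that assumption.

These are worst-case statements, and the designs were built for the purpose. As Remark 3.1 illustrates, a guarantee for deep trees with many variables has to use more information, such as an exponential inequality for the design. The lower bounds concern trees without pruning or a minimum-gain stopping rule.

Two questions remain. For forests of growing depth, our bounds on $p_0$ do not match. For unlimited depth, the case $N/n_0=N^{o(1)}$ is outside the scope of our lower bounds.

## Appendix

### Proof of Result 3.1

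It suffices to treat one tree. Write $\alpha(A)=\sum_{i\in A}\alpha_i$, and let $K$ denote constants depending only on $r,c_0,C_0,C_1$. By (2) and (A1),
$$|\widehat t-t_y|\le\Big|\sum_{i\in U}\alpha_iy_i\Big|+C_0\sum_{\text{leaves }A}|\alpha(A)|.$$
The first term has expectation $O(\sqrt N)$.

**Step 1: moments.** For every fixed $Q\subset U$,
$$\mathbb E\,\alpha(Q)^{2r}\le K|Q|^r.\tag{3}$$
To see this, expand the power. Consider the terms in which $s$ units appear once and $j$ units appear at least twice, so that $s+2j\le2r$. Each power of $\alpha_i$ is an affine function of $I_i-\pi_i$ with bounded coefficients. By (A3$_r$), each such term has expectation $O(N^{-s/2})$. There are $O(|Q|^{s+j})$ of them, and $|Q|^{s+j}N^{-s/2}\le|Q|^r$.

**Step 2: decomposition of a leaf.** To *halve* a set along variable $j$, order its units by $x_{ij}$, breaking ties by label, and cut the list into two parts whose sizes differ by at most one. Fix an integer $h$. A *cell* of *type* $(j_1,\dots,j_l)$, where $0\le l\le h$ and $j_1\le\dots\le j_l$, is a nonempty set obtained from $U$ by halving successively along these variables and keeping one half each time. The cells of a given type partition $U$ and have size at most $\lceil N2^{-l}\rceil$.

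Let $A\subset U$ be defined by at most $k$ constraints of the form $x_j<z$ or $x_j\ge z$. Sort the constraints by variable. Starting from $U$, process cells as follows.

- Keep a cell contained in $A$, and discard a cell disjoint from $A$.
- Otherwise, if the cell results from $h$ halvings, put its intersection with $A$ in a remainder.
- Otherwise, take the first constraint violated by one of its units, halve along that variable, and process both halves.

The variables are used in nondecreasing order, so all these sets are cells. At each halving, at least one half either satisfies the chosen constraint throughout or violates it throughout. Hence the largest possible number $L(h,k)$ of final cells satisfies
$$L(h,k)\le L(h-1,k)+L(h-1,k-1),\qquad L(0,k)=L(h,0)=1.$$
It follows that $L(h,k)\le\Lambda:=\sum_{s\le k}\binom hs$.

A cell contributing to the remainder has at least two units, so its size is at most $2N2^{-h}$. Thus $A$ is a disjoint union of at most $\Lambda$ cells and a remainder of size at most $2\Lambda N2^{-h}$. These cells involve only variables that appear in the constraints.

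**Step 3: a uniform bound.** Suppose that the tree has at most $T$ leaves, each defined by at most $k$ constraints. Suppose also that the variables defining each leaf form a member of a nonrandom family $\mathcal J$ of sets of size at most $k$, closed under taking subsets.

There are $\binom hs\le\Lambda$ types that use exactly a given set of $s\le k$ variables. So at most $|\mathcal J|\Lambda$ types can occur. Let $W$ be the sum of $\alpha(Q)^{2r}/|Q|^{r-1}$ over all cells of these types. By (3), $\mathbb EW\le K|\mathcal J|\Lambda N$.

The cells used for the leaves of the realized tree are disjoint and number at most $T\Lambda$. Hölder's inequality gives
$$\sum_{\text{cells used}}|\alpha(Q)|\le W^{1/(2r)}N^{(r-1)/(2r)}(T\Lambda)^{1/2}.$$
Adding the remainders and taking expectations, we obtain
$$\frac1N\mathbb E|\widehat t-t_y|\le K\Big\{(|\mathcal J|\Lambda)^{1/(2r)}\Big(\frac{T\Lambda}N\Big)^{1/2}+T\Lambda2^{-h}\Big\}.\tag{4}$$

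**Step 4: conclusion.** By passing to subsequences, we may assume that $D/\log N$ either tends to zero or is bounded away from zero.

In the first case, take $k=D$, $T=2^D$ and $h=\kappa D$, where $\kappa\ge5$ is a fixed integer. Then $\Lambda\le(e\kappa)^D$. The family of all sets of at most $D$ variables has size at most $(eu)^D$, where $u=\max(1,p/D)=o(N^{r/D})$. The expression in braces in (4) is at most
$$\big(K_\kappa\,u/N^{r/D}\big)^{D/(2r)}+(2e\kappa2^{-\kappa})^D\le o(1)+2e\kappa2^{-\kappa},$$
where $K_\kappa$ depends only on $\kappa$ and $r$. Let $N\to\infty$ and then $\kappa\to\infty$.

In the second case, $p=o(\log N)$. Take $k=2p$, $|\mathcal J|=2^p$, $T=N^{1-\gamma}$ and $h=\lceil\log_2N\rceil$. Then $\Lambda\le(eh/k)^k=N^{o(1)}$, and (4) is at most $N^{-\gamma/2+o(1)}$. This proves part 1.

For part 2, draw the candidate sets in advance at all positions of the complete binary tree of depth $D$, and condition on them. They are independent of $S$. We can then take $|\mathcal J|\le2^D(1+p_0)^D\le(4p_0)^D$, and the first calculation applies with $u=4p_0$. ∎

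### Proof of Result 4.1

Let $M=4^m$, $V=\mathbb F_2^{2m}$ and $U=\{0,1\}\times V$. The first coordinate defines two strata. Write $\chi_c(u)=(-1)^{c\cdot u}$ for $c,u\in V$.

**Step 1: the design.** With probability $\eta=1/(N-1)$, select one whole stratum by a fair coin. Otherwise, draw independently and uniformly a vector $a\in V\setminus\{0\}$, a sign $\tau$, and a subset $R\subset V$ of size $M/2$. Put $\sigma=\tau\chi_a$ and
$$S=\{(1,u):\sigma(u)=1\}\cup\{(0,u):u\in R\}.$$

The design has size $M$ and is invariant under complementation. Hence $\pi_i=1/2$, $\alpha_i=\pm1$, and all odd moments of the $\alpha_i$ vanish. For $i\ne j$, the moment $\mathbb E\alpha_i\alpha_j$ equals $-\eta$ across strata and $\eta-(1-\eta)/(M-1)=-\eta$ within a stratum. The moments up to order three are therefore those of SRSWOR, which proves part 1.

**Step 2: the population.** Let $\epsilon=\min(\gamma,1/16)$, $\ell=\min(D,\lfloor\epsilon m\rfloor)$ and $k=\lceil\log_4\ell\rceil$. Split $m-k$ into $\ell$ nonincreasing integers that differ by at most one, and add $k$ to the first. Call the results $b_1,\dots,b_\ell$. Divide the coordinates into blocks, so that $V=V_1\oplus\dots\oplus V_\ell$ with $|V_t|=q_t=4^{b_t}$. For large $m$,
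$$q_t\ge4^8,\qquad q_1\ge\max(\ell,q_2,\dots,q_\ell),\qquad\sum_tq_t\le20\,\ell M^{1/\ell}=O(p_1^*).$$
Also $q_1\to\infty$, because $q_1^{q_1}\ge M$. We write $u_t$ for the component of $u$ in $V_t$.

The auxiliary variables are the functions $\chi_c(u)$ with $c\in\bigcup_t(V_t\setminus\{0\})$. They take the same values in both strata. Their number $p'$ is less than $q_1^2$, and is at most $p$ if $C$ is large. Repeat them as evenly as possible to obtain $p$ columns, so that each appears at least $p/(2p')$ times.

On $V_t$, let $\beta_t(v)=(-1)^{v_1v_2+v_3v_4+\cdots}$. The function $(-1)^{v_1v_2}$ has all Fourier coefficients equal to $\pm1/2$, so those of $\beta_t$ equal $\pm q_t^{-1/2}$. Put $\theta_t=2^{-t}/100$ for $t<\ell$ and $\theta_\ell=1$, and define
$$g_t(u)=\theta_t\prod_{s>t}\beta_s(u_s),\qquad g=\sum_{t=1}^\ell g_t,\qquad y_{(1,u)}=g(u),\qquad y_{(0,u)}=-g(u).$$
Then $|g-1|\le0.01$.

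Let $\rho_t=\theta_t\prod_{s>t}q_s^{-1/2}$ and $\rho_0=0$. With $\widetilde F(\xi)=M^{-1}\sum_uF(u)\chi_\xi(u)$, we have
$$\widetilde g_t(\xi)=\pm\rho_t\,\mathbf 1(\xi_1=\dots=\xi_t=0).\tag{5}$$
Moreover, for $0\le t<\ell$,
$$128\rho_t\le\rho_{t+1}\le1,\qquad2^{-t}\sqrt M\,\rho_{t+1}\ge2^t\sqrt{q_1}/200.\tag{6}$$

**Step 3: the signal.** Condition on the second branch of the design and on $(a,\tau)$. A *$t$-node* is a nonempty level set of $(\chi_{a_1},\dots,\chi_{a_t})$ in $V$. It has at least $2^{-t}M$ points. If $L_t$ is the span of $a_1,\dots,a_t$, the mean of a function $F$ over a $t$-node has the form
$$\langle F\rangle=\sum_{\xi\in L_t}\pm\widetilde F(\xi).$$

Consider a $t$-node with $0\le t<\ell$ and $a_{t+1}\ne0$, and write $\rho=\rho_{t+1}$. Let $c$ be zero or the label of a variable. Then
$$\langle g_j\sigma\chi_c\rangle=\sum_{\xi\in L_t}\pm\widetilde g_j(a+c+\xi).$$

For $j\le t$, at most $2^{t-j}$ terms are nonzero, by (5). These values of $j$ contribute at most $2\rho_t\le\rho/64$ in total.

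For $j>t$, a nonzero term requires $c=a_{t+1}$, $\xi=a_1+\dots+a_t$, and $a_s=0$ for $t+1<s\le j$. These values of $j$ contribute nothing if $c\ne a_{t+1}$. If $c=a_{t+1}$, they contribute $\sum_{j=t+1}^{t'}\pm\rho_j$ for some $t'\ge t+1$, which has absolute value at least $\rho$ by (6). Therefore
$$|\langle g\sigma\chi_c\rangle|\le\rho/64\ \text{ if }c\ne a_{t+1},\qquad|\langle g\sigma\chi_c\rangle|\ge63\rho/64\ \text{ if }c=a_{t+1}.\tag{7}$$

**Step 4: the noise.** Let $w(s,u)$ be the multiplicity of unit $(s,u)$ in the training set of one tree. Put
$$Q(u)=w(1,u)+w(0,u),\qquad Y(u)=g(u)\{w(1,u)-w(0,u)\}.$$
With or without the bootstrap, their conditional means are $1+\sigma/2$ and $g\sigma/2$.

Hoeffding's (1963) inequality holds for sampling with and without replacement. Apply it to $R$, and then to the bootstrap given $R$. For any fixed $|\psi|\le1$, each of $\sum_u\psi Q$ and $\sum_u\psi Y$ deviates from its conditional mean by more than $\lambda\sqrt M$ with probability at most $4\exp(-c_1\lambda^2)$. Here $c_1>0$ is absolute.

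Let $\mathcal E$ be the event that $\langle Q\chi_c\rangle$ and $\langle Y\chi_c\rangle$ are within $\rho_{t+1}/100$ of their conditional means, for all $t$, all $t$-nodes and all $c$ considered in Step 3. By (6) and a union bound, for an absolute $c_2>0$,
$$\mathbb P(\mathcal E^c\mid a,\tau)\le\sum_{t\ge0}8\cdot2^tq_1^2\exp(-c_24^tq_1)=o(1).$$

**Step 5: the splits.** Work on $\mathcal E$, in a $t$-node $A$ with $a_{t+1}\ne0$. Variables with $c\in L_t$ are constant on $A$. For the others, $\langle\chi_c\rangle=0$. Also $\langle\sigma\rangle=0$, since $a\notin L_t$. For these variables, it follows that
$$0.99\le\langle Q\rangle\le1.01,\qquad|\langle Q\chi_c\rangle|\le0.51,\qquad|\langle Y\rangle|\le0.02\rho.$$
By (7), $|\langle Y\chi_c\rangle|$ is at least $0.48\rho$ for $c=a_{t+1}$ and at most $0.02\rho$ otherwise.

Each child has at least $0.24|A|\ge0.24M^{1-\epsilon/2}\ge n_0$ training observations, so the split is admissible. The decrease in the residual sum of squares is that of a simple regression on $\chi_c$, namely
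$$|A|\,\frac{\big(\langle Y\chi_c\rangle-\langle Y\rangle\langle Q\chi_c\rangle/\langle Q\rangle\big)^2}{\langle Q\rangle-\langle Q\chi_c\rangle^2/\langle Q\rangle}.$$
This exceeds $0.2|A|\rho^2$ for $c=a_{t+1}$ and is below $0.003|A|\rho^2$ otherwise. Hence CART selects a copy of $\chi_{a_{t+1}}$ whenever one is a candidate.

Zero blocks of $a$ do not change the nodes. By induction over the nonzero blocks, the path of a given $u$ reaches an $\ell$-node within $\ell\le D$ splits, unless the required variable is missing from a candidate set. That cannot happen when all variables are examined. Otherwise it has probability at most $\ell\exp\{-p_0/(2p')\}\le10^{-3}$, if $C$ is large. On an $\ell$-node, $\sigma$ is constant.

**Step 6: the bias.** This step allows any further splitting of the $\ell$-nodes. Let $P_2$ and $P_0$ be the sets of $u$ for which both units, respectively neither unit, belong to $S$. They have equal sizes, with conditional mean $M/4$. Regard $\widehat f$ as a function of $u$, and put $\phi=\widehat f+1.01\in[0,2.02]$. Then
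$$\sum_{i\in U}\alpha_i\widehat f(\mathbf x_i)=2\sum_{u\in P_2}\phi(u)-2\sum_{u\in P_0}\phi(u).\tag{8}$$

If $\sigma(u)=-1$ and the path of $u$ reaches an $\ell$-node, all training units in its leaf come from stratum 0. Then $\phi(u)\le0.02$. There are $M/2$ points with $\sigma=-1$, so for large $M$,
$$\mathbb E\Big(\sum_{P_0}\phi\ \Big|\ a,\tau\Big)\le0.005M+1.01M\{10^{-3}+o(1)\}\le0.007M.$$

For a leaf $A$, let $n_A$ be its training size and $G_A$ the number of $u\in A\cap P_2$ with $w(1,u)\ge1$. We have $y_i+1.01\ge2$ in stratum 1 and $y_i+1.01\ge0$ in stratum 0. Hence $\phi\ge2G_A/n_A$ on $A$. Since $\sum_An_A=M$, the Cauchy–Schwarz inequality gives
$$\sum_{P_2}\phi\ge2\sum_A\frac{G_A^2}{n_A}\ge\frac2M\Big(\sum_AG_A\Big)^2.$$
The conditional mean of $\sum_AG_A$ is at least $(1-e^{-1})M/4$. By Jensen's inequality, that of $\sum_{P_2}\phi$ is at least $0.049M$.

So (8) has conditional mean at least $0.084M=0.042N$. The first branch of the design changes its expectation by $O(1)$, and $\mathbb E\sum_i\alpha_iy_i=0$. By (2), the bias of one tree is at most $-0.042N+O(1)\le-N/25$. Averaging over trees gives part 3. ∎

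### Proof of Result 4.2

**Step 1: two classical facts.** Let $\mathbb F$ be a finite field of characteristic two, with trace $\mathrm{Tr}$ to $\mathbb F_2$. For $a=(c_1,\dots,c_r)\in\mathbb F^r$ and $\lambda,z\in\mathbb F$, put
$$\psi_{a,\lambda}(z)=(-1)^{\mathrm{Tr}(c_1z+c_2z^3+\dots+c_rz^{2r-1}+\lambda z^{2r+1})}.$$
Note that $\psi_{a,\lambda}\psi_{a',\lambda'}=\psi_{a+a',\lambda+\lambda'}$.

- **(F1)** If $(a,\lambda)\ne0$, then $|\sum_z\psi_{a,\lambda}(z)|\le2r|\mathbb F|^{1/2}$. This is Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38).
- **(F2)** For fixed $\lambda$, uniform $a$ and an independent uniform sign $\tau$, any $2r+1$ of the values $\tau\psi_{a,\lambda}(z)$ are independent uniform signs. This is the BCH construction (Alon et al., 1986).

Expanding indicators gives a consequence of (F1). If $j$ vectors $(a,\lambda)$ are linearly independent over $\mathbb F_2$, each sign pattern of the corresponding functions occurs at $2^{-j}|\mathbb F|$ points, up to an error of $2r|\mathbb F|^{1/2}$.

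Apply this first to a field $\mathbb F_0$ of fixed order $G\ge144r^2$. Choose two distinct nonzero values of $\lambda$, and let $\Omega$ and $\Omega'$ be the two resulting families $\{\pm\psi_{a,\lambda}\}$. For $\omega,\widetilde\omega\in\Omega$ and $\omega'\in\Omega'$, (F1) gives
$$\#\{\omega=1\}-\#\{\widetilde\omega=\omega'=1\}\ge\Big(\frac G2-r\sqrt G\Big)-\Big(\frac G4+\frac32r\sqrt G\Big)\ge1.\tag{9}$$

**Step 2: the population.** From now on $\mathbb F$ has order $M=2^m$, with $m$ large. Set
$$\kappa=\min(\gamma/2,1/8),\quad\epsilon=\kappa/10,\quad H=\lfloor M^\kappa\rfloor,\quad N=2M+H,\quad\ell=\min(D,\lfloor\epsilon m\rfloor).$$
Choose $\lambda_1,\dots,\lambda_\ell\in\mathbb F$ linearly independent over $\mathbb F_2$. Write $\mathbb F^r=W_1\oplus\dots\oplus W_\ell$ as a sum of $\mathbb F_2$-spaces of dimension at most $\lceil rm/\ell\rceil$. Let $k=\lceil r/\epsilon\rceil$. By grouping coordinates, write each $c\in W_t$ as a string of *digits* $c(1),\dots,c(k)$. The digits vary freely, and each has at most $2M^\epsilon$ possible values.

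The variables of *level* $t\le\ell$ are indexed by $(c,\omega_1,\dots,\omega_k)\in W_t\times\Omega^k$. We call $c$ the *label*. There are $O(\ell M^{r/\ell})=O(p_r^*)$ variables, and any remaining columns are constant. There are three kinds of units.

- *Main units.* There is one for each $z\in\mathbb F$, with $y=0$. A variable of level $t$ and label $c$ takes the value $\psi_{c,\lambda_t}(z)$.

- *Anchors.* There are $2^{-\ell}M$ for each $w\in\{-1,1\}^\ell$. All variables of level $t$ equal $w_t$, and
$$y=\sum_{t=1}^\ell\theta_tw_1\cdots w_t,\qquad\theta_t=100^tH/M\ \ (t<\ell),\qquad\theta_\ell=1.$$
Since $100^\ell\le M^{7\epsilon}$, we have $\sum_{t<\ell}\theta_t=o(M^{-1/2})$.

- *Guides.* For each $t<\ell$, $w\in\{-1,1\}^{t-1}$, $j\le k$ and each possible value $\nu$ of the $j$th digit in $W_t$, there is a group $(t,w,j,\nu)$ of $G$ units, indexed by $\mathbb F_0$. They have $y=w_1\cdots w_{t-1}$. Variables of level $s<t$ equal $w_s$, and those of level $s>t$ equal 1. The level-$t$ variable $(c,\omega_1,\dots,\omega_k)$ equals $\omega_j$ on this group if $c(j)=\nu$, and equals $-1$ otherwise.

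There are $O(M^{2\epsilon})$ guides. Bring their number to $H$ by adding units with $y=0$ and all variables equal to 1.

**Step 3: the design.** All anchors and added units are selected. Draw $a=a_1+\dots+a_\ell\in\mathbb F^r$, with $a_t\in W_t$, and a sign $\tau$, uniformly and independently. Select main unit $z$ when
$$\sigma(z):=\tau\prod_{t=1}^\ell\psi_{a_t,\lambda_t}(z)=1.$$
Given $(a,\tau)$, draw a function independently for each group $(t,w,j,\nu)$. It is uniform on $\Omega$ if $\nu=a_t(j)$, and uniform on $\Omega'$ otherwise. Select the units of the group at which it equals 1.

By (F2), any $2r+1$ main indicators are independent and fair. The same holds for the indicators in the groups, conditionally on $(a,\tau)$. This proves part 1. Fix any outcome of the design from now on. All estimates below are uniform over outcomes and nodes.

**Step 4: the splits.** Let $1\le t\le\ell$. Suppose that a node has been reached by splitting on variables of levels $1,\dots,t-1$ with labels $a_1,\dots,a_{t-1}$, with outcomes $w=(w_1,\dots,w_{t-1})$. We show that CART splits it on a variable of level $t$ and label $a_t$.

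The node contains $\mu=2^{1-t}M$ anchors. Among the groups of level $t$, it contains exactly those with this $w$. For a candidate of level $s$ and label $c$, let $m_\pm$ and $Y_\pm$ be the sample sizes and sample sums of $y$ in the two children. CART maximizes
$$\Phi=Y_+^2/m_++Y_-^2/m_-.$$
Every split of level $t$ is admissible, because each child has $\mu/2\ge M^{1-\epsilon}\ge n_0$ anchors.

Consider the $t+1$ vectors
$$(a_1,\lambda_1),\ \dots,\ (a_{t-1},\lambda_{t-1}),\quad(c,\lambda_s),\quad(a,\lambda_1+\dots+\lambda_\ell).$$
Inspection of their second coordinates shows that they are linearly independent, with two exceptions.

The first exception is $s<t$ and $c=a_s$. One child then contains only guides, so the split is not admissible, since $H<n_0$. The second is $s=t=\ell$ and $c=a_\ell$.

Outside these cases, Step 1 shows that each child has $\mu/4+O(\sqrt M)$ sampled main units. Hence
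$$m_\pm\ge\mu/5,\qquad\text{and}\qquad m_\pm=3\mu/4+O(\sqrt M)\ \text{ if }s=t.\tag{10}$$

*The case $t<\ell$.* Put $Z=\mu\theta_t$. Then $H\le Z/100$ and $\mu\sum_{j<t}\theta_j\le Z/99$.

If $s\ne t$, flipping $w_t$ shows that the anchor terms with $j\ge t$ cancel within each child. Thus $|Y_\pm|\le0.03Z$, and an admissible split has $\Phi\le0.009Z^2/\mu$.

If $s=t$, define the *score* of the variable as the number of sampled level-$t$ guides in the node at which it equals 1. Then
$$w_1\cdots w_{t-1}(Y_+-Y_-)=Z+R+2\,\mathrm{score},$$
where $R$ is the same for all variables of level $t$, and $|R+2\,\mathrm{score}|\le H$. The sum $Y_++Y_-$ does not depend on the variable and has absolute value at most $0.03Z$. Since $Z\sqrt M/\mu=\sqrt M\theta_t=o(1)$, (10) yields
$$\Phi=\frac2{3\mu}\big\{(Y_++Y_-)^2+(Y_+-Y_-)^2+o(Z)\big\}\ge0.6Z^2/\mu.\tag{11}$$
So CART chooses a variable of level $t$.

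Suppose that its label has $c(j)\ne a_t(j)$ for some $j$. Replace $c(j)$ by $a_t(j)$, and replace $\omega_j$ by the function drawn for the group $(t,w,j,a_t(j))$. This gives another variable of level $t$. By (9), its score is larger by at least one, so $(Y_+-Y_-)^2$ is larger by at least $3Z$. By (11), this contradicts maximality. Hence $c=a_t$.

*The case $t=\ell$.* An admissible split with $s<\ell$ has $Y_\pm=o(\mu)$, and so $\Phi=o(\mu)$. For $s=\ell$, we have $|Y_\pm|=\mu/2+o(\mu)$. If $c\ne a_\ell$, then (10) gives $\Phi=2\mu/3+o(\mu)$. If $c=a_\ell$, all $\mu/2+O(\sqrt M)$ sampled main units go to the same child. The child sizes are then $\mu/2+o(\mu)$ and $\mu+o(\mu)$, and $\Phi=3\mu/4+o(\mu)$. So CART chooses level $\ell$ and label $a_\ell$, which completes the induction.

**Step 5: the error.** In the node of depth $\ell$ with outcomes $w$, all main units have $\sigma=\tau w_1\cdots w_\ell$, and all anchors have $y=\tau\sigma+o(1)$. Every leaf within this node has at least $n_0$ sampled units, of which at most $H=o(n_0)$ are guides.

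If $\sigma(z)=-1$, the leaf of $z$ has no sampled main unit, so $\tau\widehat f(\mathbf x_z)=-1+o(1)$. If $\sigma(z)=1$, then $\tau\widehat f(\mathbf x_z)\ge-o(1)$. By (F1), $\sigma=-1$ on $M/2+O(\sqrt M)$ main units. Finally, $\alpha_i=\sigma$ on main units and $\alpha_i=0$ on anchors. Therefore (2) gives
$$-\tau(\widehat t_{\rm cart}-t_y)=\sum_{z\in\mathbb F}\tau\sigma(z)\widehat f(\mathbf x_z)+O(H)\ge M/2-o(M).$$
Since $N=2M+o(M)$, this is at least $N/5$ for large $m$. ∎
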